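\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ov}{\mathcal O}
\newcommand{\lm}{\lambda_{\max}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\title{When Flow Matching Cells Are Laguerre Cells:\\ A Sharp Threshold in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact Flow Matching from a Gaussian to $n$ data points partitions the noise space into $n$ cells of equal mass, and so does semi-discrete optimal transport. We determine how much the two partitions overlap in high dimension. For samples of a distribution with independent sub-Gaussian principal components and effective dimension at least $(\log n)^{1+c}$, we identify both partitions up to a set of vanishing mass. Flow Matching selects the data point nearest to the rescaled flow of the underlying distribution, stopped at an explicit time. Optimal transport selects the data point that maximizes the density of an entropic plan. The overlap is asymptotically a universal, explicit function of one relative entropy. For anisotropic data in dimension $d$ this gives a sharp threshold: the two maps agree on almost all noise vectors if $\log n\ll d^{2/3}$, and on almost none if $d^{2/3}\ll\log n\le d^{1-c}$. On both sides, Flow Matching attains the optimal correlation between noise and data to leading order. We also prove a non-asymptotic agreement bound for every nearly orthonormal dataset, which is stable under approximation of the velocity.
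\end{abstract}

\section{Introduction}

Flow Matching (FM) generates data by integrating a velocity field started from Gaussian noise \cite{albergo,lipman,liu}. With the independent coupling, the resulting map is the heat flow map of Kim and Milman \cite{km}, which also underlies deterministic diffusion samplers. Its relation to optimal transport (OT) is a recurring question. Experiments led to the conjecture that the two maps are equal \cite{khrulkov}. They are equal for product targets \cite{boite}, but not in general \cite{tanana,lavenant,hertrich}.

Pierret, Hertrich, Hurault and Delon \cite{phhd} examined this question for the target that is used in training, the uniform measure on a dataset $a_1,\dots,a_n\in\R^d$. The FM map $\gamma$ then divides the noise space into cells $\Gamma_k=\gamma^{-1}(a_k)$, and the OT map $T$ divides it into convex Laguerre cells $\mathcal L_k$. They proved that the $\Gamma_k$ are open and simply connected, and that four points in the plane suffice to make them non-convex. Differences between the two assignments were also studied numerically in \cite{hanlee}. Two questions left open in \cite{phhd} are whether FM is nevertheless a geometric proxy for OT, and what happens to the cells as the number of atoms grows.

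We answer both questions in a high-dimensional regime. With $\mu_0=\mathcal N(0,I_d)$, our object of study is the \emph{overlap}
\[
\Ov_n=\sum_{k=1}^n\mu_0(\Gamma_k\cap\mathcal L_k)=\mu_0\{x:\gamma(x)=T(x)\},
\]
the probability that FM and OT turn the same noise into the same data point. A comparison of transport costs to leading order does not determine $\Ov_n$, since each noise vector has many almost equally good partners.

\paragraph{Contributions}
First, we show that $\Ov_n$ is close to $1$ for every dataset whose Gram matrix is entrywise within $o(1/\log n)$ of the identity, and that a uniformly accurate learned velocity gives nearly the same cells (Theorem~\ref{thm:det}). Second, for random data we describe the FM cells (Theorem~\ref{thm:fm}) and the Laguerre cells (Theorem~\ref{thm:ot}) up to vanishing mass. Third, as our main result, we compute the limit of $\Ov_n$ (Theorem~\ref{thm:overlap}). For anisotropic data it passes from $1$ to $0$ when $d$ is of order $(\log n)^{3/2}$, along a curve that depends on the data distribution only through its covariance (Corollary~\ref{cor:threshold}).

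\section{Background on Flow Matching, Optimal Transport and the Data Model}

\paragraph{Flow Matching.}
Let $X_0\sim\mu_0$, let $X_1$ be an independent sample of the target, and put $X_t=(1-t)X_0+tX_1$. The flow $\gamma_t$ of the velocity $v_t(x)=\E[X_1-X_0\mid X_t=x]$ sends $\mu_0$ to the law of $X_t$ for $t<1$. For the target $\frac1n\sum_k\delta_{a_k}$ with distinct atoms, $\gamma_t$ converges almost everywhere as $t\to1$ to a map $\gamma$ with $\mu_0(\Gamma_k)=1/n$, see \cite{phhd,wan}.

\paragraph{Optimal transport.}
The map $T$ maximizes $\int\ip{x}{T(x)}\,d\mu_0$ among all maps giving mass $1/n$ to each atom. It selects the index maximizing $\ip x{a_k}-\beta_k$, for suitable weights $\beta_k$ \cite{pc}. We also use entropic transport. If $\nu$ has a finite second moment and $\theta>0$, then $\theta\int\ip xa\,dQ-\KL(Q\,|\,\mu_0\otimes\nu)$ has a unique maximizer among the couplings $Q$ of $\mu_0$ and $\nu$. Its density with respect to $\mu_0\otimes\nu$ has the form $\exp(\theta\ip xa-f(x)-g(a))$ \cite{nutz}. We call it the entropic plan with parameter $\theta$. The quantity $\KL(Q\,|\,\mu_0\otimes\nu)$ is the mutual information of $Q$.

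\paragraph{Data model.}
Both tessellations are invariant under shifts and scalings of the data and equivariant under rotations \cite{phhd}. We therefore take centered data with covariance $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, $\lambda_i>0$ and $\tr\Sigma=1$. The effective dimension is $1/\lm$. From Section~\ref{sec:cells} on, the atoms are independent samples of the law $\nu$ of $(\sqrt{\lambda_i}\,\xi_i)_{i\le d}$. The $\xi_i$ are independent, with mean $0$ and variance $1$, and for fixed $\kappa,c_0>0$,
\begin{equation}\label{A}
\E e^{\xi_i^2/\kappa}\le2,\qquad \lm\le(\log n)^{-1-c_0}.\tag{A}
\end{equation}
The dimension, the spectrum and the laws of the $\xi_i$ may depend on $n$, and these laws may be discrete. Limits are taken as $n\to\infty$. The atoms are distinct with probability tending to one.

\section{Some Deterministic Results}

\paragraph{Change of Time}
Put $s=t/(1-t)$ and $z_s=\gamma_t(x)/(1-t)$. The FM equation becomes
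\begin{equation}\label{ode}
\dot z_s=\sum_kw_ka_k,\qquad w_k\propto\exp\Big(s\ip{z_s}{a_k}-\frac{s^2}2|a_k|^2\Big),\qquad z_0=x,
\end{equation}
where $\sum_kw_k=1$, and $\gamma(x)=\lim_{s\to\infty}z_s/s$. If $x\sim\mu_0$, then $z_s$ has the law of $X_0+sX_1$.

\paragraph{Capture at Any Time}
Trajectories that are close to an atom at a late enough time converge to it \cite{baptista,wan,phhd}; see also \cite{biccari} for the late-time dynamics. We need a criterion that does not involve the time or the number of atoms. Let $r$ and $R$ be the smallest and largest distances between two atoms.

\begin{lem}\label{lem:capture}
Let $z$ solve \eqref{ode} up to an error of norm at most $\eta\ge0$ in $\dot z_s$. If $(1-w_k)R+\eta<r/2$ at some time $s>0$, then $\limsup_{s\to\infty}|z_s/s-a_k|\le\eta$.
\end{lem}

\paragraph{Nearly Orthonormal Atoms}
The next result needs no randomness. It is proved, together with the lemma, in Appendix~\ref{app:det}.

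\begin{thm}\label{thm:det}
Let $n\ge2$ and $0<\eta\le1/10$, and suppose that $|\ip{a_j}{a_k}-\delta_{jk}|\le\eta$ for all $j,k$. Then, with an absolute constant $C$:
\begin{enumerate}
\item[(i)] $\Ov_n\ge1-C\eta\log(n/\eta)$.
\item[(ii)] Let $\hat v$ satisfy $(1-t)|\hat v_t-v_t|\le\eta$ everywhere. For $x$ outside a set of $\mu_0$-measure $C\sqrt{\eta\log n}$, every trajectory $\hat\gamma_t$ of $\hat v$ from $x$ satisfies $\limsup_{t\to1}|\hat\gamma_t-T(x)|\le\eta$.
\end{enumerate}
\end{thm}

For random data one can take $\eta$ of order $\sqrt{\lm\log n}$, so this gives agreement when the effective dimension is much larger than $(\log n)^3$. To find the true threshold we must take into account the collective effect of all atoms on the trajectory.

\section{The Two Tessellations in High Dimension}\label{sec:cells}

\subsection{Flow Matching Cells}

Let $\bar\gamma_t$ be the FM flow for the target $\nu$ itself, and $\bar z_s(x)=\bar\gamma_t(x)/(1-t)$. Let $\varphi$ be the density of $\mu_0$, and $p_s$ the density of $X_0+sX_1$ for $X_1\sim\nu$. Define
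\begin{equation}\label{ell}
\ell_s(x,a)=\log\frac{\varphi(\bar z_s(x)-sa)}{p_s(\bar z_s(x))},\qquad Q_s=e^{\ell_s}\,\mu_0\otimes\nu .
\end{equation}
To sample from $Q_s$, one runs the flow of $\nu$ until time $s$ and then draws $a$ from the posterior distribution of $X_1$. Thus $Q_s$ is a coupling of $\mu_0$ and $\nu$. Its mutual information $I(s)$ is that between $X_1$ and $X_0+sX_1$. We define
\[
b\ \text{ by }\ I(b)=\log n,\qquad t_*=\frac b{1+b},\qquad Q^{\rm FM}=Q_b .
\]
We will see that $b\sim\sqrt{2\log n}$. This is the collapse time that Biroli, Bonnaire, de Bortoli and M\'ezard \cite{biroli} derived for stochastic samplers, using an analogy with the random energy model \cite{derrida}. The next theorem determines which atom the deterministic flow collapses to.

\begin{thm}\label{thm:fm}
Assume \eqref{A}. Outside a set of $x$ whose $\mu_0$-measure tends to $0$ in probability, $\gamma(x)$ is the atom nearest to $\bar\gamma_{t_*}(x)/t_*$. Equivalently, it is the atom that maximizes $\ell_b(x,\cdot)$.
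\end{thm}

The FM tessellation is therefore asymptotically the preimage of the Voronoi diagram under a map that does not depend on the sample. For Gaussian data this map is $b^{-1}(I_d+b^2\Sigma)^{1/2}$, so the FM cells are convex polyhedra up to a set of vanishing total mass.

The proof is given in Appendix~\ref{app:fm}, and we outline it here. For a large constant $K$, the trajectory stays within a small multiple of $1/b$ of $\bar z_s$ until time $b-K$. During $[b-K,b+K]$, a bounded number of atoms have weights of order $1/b$. Each of them attracts the trajectory enough to increase its own weight by a constant factor. We show that their order is preserved, and that the remaining atoms cannot change it, although these carry almost all of the weight at the start. By time $b+K$ the leader has captured the trajectory.

\subsection{Laguerre Cells}

Let $Q^{\rm OT}=e^{\ell'}\mu_0\otimes\nu$ be the entropic plan whose parameter $\theta\in[b/2,2b]$ is chosen so that its mutual information is $\log n$. Such a $\theta$ exists for large $n$, see Appendix~\ref{app:product}. Transport under an information constraint is known to govern the cost of random codes with a prescribed output law \cite{saldi}. We show that it also determines the cells.

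\begin{thm}\label{thm:ot}
Assume \eqref{A}. Outside a set of $x$ whose $\mu_0$-measure tends to $0$ in probability, $T(x)$ is the atom that maximizes $\ell'(x,\cdot)$.
\end{thm}

The proof is deferred to Appendix~\ref{app:ot}. Maximizing $\ell'$ gives a Laguerre diagram whose cells have nearly equal masses. This alone is not enough, since correcting a small imbalance could move every cell. We exclude this by an expansion property: every set containing a fixed fraction of the atoms has a near-maximizer for most $x$.

\section{Overlap of the Two Tessellations}

\subsection{The Limit Law}

Let $\Phi$ be the standard normal distribution function and $Z\sim\mathcal N(0,1)$. For $\tau\ge0$ put
\[
\Psi(\tau)=\E\Big[\frac1{\Phi(Z)+e^{\tau^2/2-\tau Z}\,\Phi(\tau-Z)}\Big].
\]
The denominator equals $\E[\max(1,e^{\tau(Z'-Z)})\mid Z]$ for an independent copy $Z'$. Hence $\Psi$ decreases continuously from $\Psi(0)=1$ to $\Psi(\infty)=0$. In extreme value theory, $\Psi$ is the concurrence probability of the Brown--Resnick model \cite{drs}.

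\begin{thm}\label{thm:overlap}
Assume \eqref{A} and let $\tau_n^2=2\KL(Q^{\rm OT}\,|\,Q^{\rm FM})$. Then
\[
\Ov_n-\Psi(\tau_n)\longrightarrow0\qquad\text{in probability}.
\]
Moreover,
\begin{equation}\label{tau}
\tau_n=(1+o(1))\sqrt{2(\log n)^3\big(\tr\Sigma^3-(\tr\Sigma^2)^2\big)}+O\Big((\log n)^2\sqrt{\tr\Sigma^4}\Big).
\end{equation}
\end{thm}

The proof is given in Appendix~\ref{app:overlap}. The origin of \eqref{tau} is as follows. The coefficient of $x_i\xi_i$ is $\theta\lambda_i^{1/2}$ in $\ell'$, and about $b\lambda_i^{1/2}+\frac12b^3\lambda_i^{3/2}$ in $\ell_b$. The second term appears because the flow stretches the directions of large variance before it chooses an atom. Unless the spectrum is flat, no choice of $\theta$ cancels it.

\subsection{The Threshold}

Inserting bounds on the spectrum into \eqref{tau} gives the following corollary.

\begin{cor}\label{cor:threshold}
Let $\E e^{\xi_i^2/\kappa}\le2$ for all $i$.
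\begin{enumerate}
\item[(i)] If $1/\lm\gg(\log n)^{3/2}$, then $\Ov_n\to1$ in probability.
\item[(ii)] Suppose that $\lm=O(1/d)$, that $d^2(\tr\Sigma^3-(\tr\Sigma^2)^2)\to v>0$, and that $\log n\le d^{1-c}$ for some $c>0$. Then, in probability,
\[
\Ov_n\longrightarrow
\begin{cases}
1&\text{if }\log n\ll d^{2/3},\\
\Psi\big(\sqrt{2v\alpha^3}\big)&\text{if }\log n\sim\alpha\,d^{2/3},\\
0&\text{if }\log n\gg d^{2/3}.
\end{cases}
\]
\end{enumerate}
\end{cor}

Since $\tr\Sigma^3-(\tr\Sigma^2)^2=\sum_i\lambda_i(\lambda_i-\tr\Sigma^2)^2$, the condition $v>0$ says that the spectrum is not asymptotically flat. For isotropic Gaussian data, $Q^{\rm FM}=Q^{\rm OT}$, and $\Ov_n\to1$ throughout \eqref{A}. Because $\nu$ is a product measure, its own FM map is exactly optimal. The disagreement in (ii) is thus caused entirely by passing to a finite sample. It does not affect the leading order of the transport objective, as we also prove in Appendix~\ref{app:overlap}.

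\begin{cor}\label{cor:cost}
Under \eqref{A}, both $\int\ip x{\gamma(x)}\,d\mu_0$ and $\int\ip x{T(x)}\,d\mu_0$ equal $(1+o(1))\sqrt{2\log n}$ in probability.
\end{cor}

\section{Conclusion and Discussion}

In our model, FM and semi-discrete OT give the same assignment when the effective dimension is much larger than $(\log n)^{3/2}$, despite their different geometry in the plane. Below this threshold, anisotropy makes them choose different data points for almost every noise vector. Near-optimal transport cost is therefore not evidence that FM reproduces the OT assignment.

\paragraph{Limitations and future directions.}
The sharp results assume independent principal components. For dependent data we only have Theorem~\ref{thm:det}. Assumption \eqref{A} excludes fixed dimension, exponentially large samples, and spectra dominated by a few eigenvalues, and the limits are taken as $\log n\to\infty$. Finally, Theorem~\ref{thm:det}(ii) assumes a uniform bound on the velocity error, which a small training loss does not guarantee.

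\appendix

\section{Proofs of the Deterministic Results}\label{app:det}

Along a trajectory, put
\[
q_{jk}(s)=\frac1s\log\frac{w_j}{w_k}=\ip{z_s}{a_j-a_k}-\frac s2(|a_j|^2-|a_k|^2).
\]

\begin{proof}[Proof of Lemma~\ref{lem:capture}]
For $j\ne k$,
\[
\dot q_{jk}=\ip{\dot z_s-a_k}{a_j-a_k}-\tfrac12|a_j-a_k|^2\le|a_j-a_k|\big((1-w_k)R+\eta-r/2\big).
\]
While the hypothesis holds, we have $w_k>1/2$, so $q_{jk}$ is negative and decreasing. Then all ratios $w_j/w_k$ decrease and $w_k$ increases. The hypothesis therefore persists, and $\dot q_{jk}$ stays below a negative constant. Hence $w_k\to1$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Here $1.6\le r^2\le R^2\le2.4$, so Lemma~\ref{lem:capture} applies as soon as $w_k\ge3/4$. Let $J=J(x)$ maximize $\ip x{a_j}$, and let $G(x)$ be the gap to the second largest value.

For $\beta>0$ let $p=\operatorname{softmax}(\beta\ip x{a_k})_k$. The field $\sum_kp_ka_k$ has divergence $\frac\beta2\sum_{j,k}p_jp_k|a_j-a_k|^2\ge\frac\beta2(1-p_J)$. By Gaussian integration by parts, its mean divergence is at most $\E\max_k\ip x{a_k}\le C\sqrt{\log n}$. Also $G\le1/\beta$ implies $p_J\le e/(1+e)$. Hence
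\begin{equation}\label{gap}
\E(1-p_J)\le C\sqrt{\log n}/\beta,\qquad \mu_0\{G\le t\}\le Ct\sqrt{\log n}.
\end{equation}

(i) We have $\dot q_{Jk}\ge w_J-w_k-3\eta$, which is at least $-3\eta$ while $q_{Jk}>0$. So an atom $a_k$ that has the largest weight at time $S$ satisfies $\ip x{a_J-a_k}\le3\eta S$. At the point $X_0+Sa_k$ one has $\E\sqrt{w_j/w_k}=e^{-S^2|a_j-a_k|^2/8}$. Choose $S=C\sqrt{\log(n/\eta)}$. Since $z_S$ has the law of $X_0+SX_1$, some weight is at least $3/4$ at time $S$, outside a set of measure $\eta^4$. Outside this set, Lemma~\ref{lem:capture} shows that the regret $\mathcal R_\gamma=\ip x{a_J-\gamma(x)}$ is at most $3\eta S$.

The regret is at least $G$ whenever $\gamma(x)\ne a_J$, and its $L^2$ norm is at most $C\sqrt{\log n}$. So \eqref{gap} gives $\mu_0\{\gamma\ne a_J\}\le C\eta S^2$ and $\E\mathcal R_\gamma\le C\eta^2S^3$. By optimality, $\E\mathcal R_T\le\E\mathcal R_\gamma$. Therefore
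\[
\mu_0\{T\ne a_J\}\le\mu_0\{G\le\eta S\}+\E\mathcal R_T/(\eta S)\le C\eta S^2 .
\]

(ii) We may assume $\eta\log n\le1$. In the variables of \eqref{ode} the velocity error is at most $\eta$, so $\dot q_{Jk}\ge-5\eta$ while $q_{Jk}>0$. Take $S=\eta^{-1/2}$. If $G\ge10\eta S$, then $q_{Jk}(S)\ge\frac12\ip x{a_J-a_k}$ for all $k$, and so $w_J(S)\ge p_J$ with $\beta=S/2$. By \eqref{gap}, $w_J(S)\ge3/4$ outside a set of measure $C\sqrt{\eta\log n}$. We conclude by Lemma~\ref{lem:capture} and the last display.
\end{proof}

\section{Estimates for the Two Couplings}\label{app:product}

From now on $n$ is large, and constants may depend on $\kappa$ and $c_0$. A function of one pair of coordinates $(x,\xi)=(x_i,\xi_i)$ is called $O_*(\delta)$ if it is bounded by $C\delta(1+|x|+|\xi|)^C$. Under any coupling of the two marginals, its $L^p$ norm is then $O(\delta)$ for each fixed $p$. For independent centered variables and $p\ge2$ we use $\|\sum Y_i\|_p\le C_p(\sum\|Y_i\|_p^2)^{1/2}$.

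\subsection{One-Dimensional Expansions}

\begin{lem}\label{lem:tilt}
Let $\rho$ be small and $|g(y)|\le C\rho^2(1+y^2)$. Reweight the law of $\xi$ by $e^{t\xi-g(\xi)}$ and normalize. Under the new law, $\E|\xi|^p\le C_p(1+|t|)^p$. If $|t|\le C\rho(1+|x|)$, then also $\E\xi=t+O_*(\rho^2)$ and $\Var\xi=1+O_*(\rho)$.
\end{lem}

\begin{proof}
The normalizing constant is bounded below by Jensen's inequality. Since $t\xi-g(\xi)\le C+\kappa t^2+\xi^2/(2\kappa)$, the new law gives $\{|\xi|>y\}$ mass at most $Ce^{\kappa t^2-y^2/(2\kappa)}$. This proves the moment bound. For the rest, reweight by $e^{u(t\xi-g(\xi))}$ and use Taylor's formula in $u\in[0,1]$. The $j$-th derivatives are cumulants containing $j$ factors $t\xi-g(\xi)$, so they are $O_*(\rho^j)$.
\end{proof}

\paragraph{The FM coupling.}
The flow of $\nu$ acts on each coordinate separately. With $\rho=s\sqrt{\lambda_i}$ and $\Lambda(t,v)=\log\E e^{t\xi-v\xi^2/2}$, its $i$-th coordinate $\zeta(\rho,x)$ solves $\partial_\rho\zeta=\partial_t\Lambda(\rho\zeta,\rho^2)$ with $\zeta(0,x)=x$. Moreover $\ell_s=\sum_i\ell_{s,i}$, where
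\[
\ell_{s,i}=\rho\zeta\xi-\tfrac12\rho^2\xi^2-F(\rho,x),\qquad F=\Lambda(\rho\zeta,\rho^2)\ge-\tfrac12\rho^2 .
\]
By Lemma~\ref{lem:tilt}, the derivatives of $\Lambda$ grow polynomially in $t$, and $|\partial_t\Lambda|\le C(1+|t|)$. Gronwall's lemma gives $|\zeta|\le C(1+|x|)$. The first three $\rho$-derivatives of $\zeta$ and $F$ are then $O_*(1)$, uniformly for small $\rho$. Taylor's formula yields
\begin{equation}\label{zeta}
\zeta=(1+\tfrac12\rho^2)x+O_*(\rho^3),\qquad F=\tfrac12\rho^2(x^2-1)+O_*(\rho^3),
\end{equation}
and these expansions may be differentiated twice in $\rho$.

\paragraph{The entropic plan.}
By superadditivity of relative entropy, this plan is also a product. With $\rho=\theta\sqrt{\lambda_i}$, its $i$-th log-density is $\ell'_i=\rho x\xi-f(x)-g(\xi)$. The marginal constraints read
\[
f(x)=\log\E e^{\rho x\xi-g(\xi)},\qquad g(y)=\log\E e^{\rho Zy-f(Z)},
\]
and we use them to define $f$ and $g$ on all of $\R$, normalized by $g(0)=0$. Since $f$ is convex, the law of $x$ given $\xi=y$ is $1$-strongly log-concave. Its variance is at most $1$ by the Brascamp--Lieb inequality, and its centered moments are bounded. Thus $0\le g''\le\rho^2$. Since $g'(y)=\rho\,\E[x\mid y]$ and $\E g'(\xi)=0$, we get $|g'(y)|\le\rho^2(1+|y|)$ and $|g(y)|\le\rho^2(1+y^2)$.

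Lemma~\ref{lem:tilt} now gives $f'(x)=\rho^2x+O_*(\rho^3)$. Also $f(0)=O(\rho^2)$, and $f\ge-2\rho^2$ by Jensen's inequality. Integration by parts gives $\E[x\mid y]=\rho y-\E[f'(x)\mid y]=\rho y+O_*(\rho^3)$. Hence
\begin{equation}\label{g}
g(\xi)=\tfrac12\rho^2\xi^2+O_*(\rho^4).
\end{equation}

\paragraph{Common properties.}
In both cases the $i$-th log-density $l_i$ satisfies
\[
l_i=\rho_ix\xi+O_*(\rho_i^2),\qquad l_i\le C\rho_i(1+x^2+\xi^2).
\]
So $e^{l_i}=1+\rho_ix\xi+O(\rho_i^2)$ in $L^p$ of the product measure, for each fixed $p$ and small $\rho_i$. It follows that, under the coupling:
\begin{itemize}
\item $l_i$ has variance $\rho_i^2+O(\rho_i^3)$ and third absolute moment $O(\rho_i^3)$;
\item its mean, which is $\int(l_ie^{l_i}-e^{l_i}+1)$, equals $\frac12\rho_i^2+O(\rho_i^3)$;
\item its conditional means given $x$ and given $\xi$ are $O(\rho_i^2)$ in every $L^p$.
\end{itemize}
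For parameters of order $\sqrt{\log n}$, the two mutual informations are therefore $(1+o(1))s^2/2$ and $(1+o(1))\theta^2/2$. Both are continuous. For the entropic plan this holds because the optimal value $V(\theta)$ is convex and has a unique maximizer, hence is $C^1$, and the information equals $\theta V'-V$. So $b$ and $\theta$ exist, and $\theta\sim b\sim\sqrt{2\log n}$. Put
\[
\eps=b\sqrt{\lm}\le Cb^{-c_0}.
\]
A variable that is $O(\eps)$ in every $L^p$ exceeds $\sqrt\eps$ with probability $O(b^{-10})$. We use this repeatedly.

\subsection{A Local Limit Theorem with Mixing}

Let $l$ be $\ell_b$ or $\ell'$, let $Q$ be the corresponding coupling, and call $h=l-\log(n/b)$ the \emph{height}. Put $c_*=(2\pi)^{-1/2}$.

\begin{lem}\label{lem:mix}
For every $u\in\R$, uniformly over Borel sets $A,B\subset\R^d$,
\[
n\,(\mu_0\otimes\nu)\big((A\times B)\cap\{h>u\}\big)=c_*e^{-u}\mu_0(A)\nu(B)+o(1).
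\]
\end{lem}

\begin{proof}
Let $\omega$ range over a bounded interval. View $e^{(1+\mathrm i\omega)l_i}$ as the kernel of an operator $K_i$ between the $L^2$ spaces of the two marginals. Splitting each space into constants and centered functions gives
\[
K_i=c_i\begin{pmatrix}1&U_i\\V_i&B_i\end{pmatrix}
=c_i\begin{pmatrix}1&0\\V_i&\frac12\end{pmatrix}
\begin{pmatrix}1&0\\0&4(B_i-V_iU_i)\end{pmatrix}
\begin{pmatrix}1&U_i\\0&\frac12\end{pmatrix},
\]
where $c_i=\E_Qe^{\mathrm i\omega l_i}$. The blocks $c_iU_i$ and $c_iV_i$ are the centered conditional means of $e^{\mathrm i\omega l_i}$ under $Q$. By the common properties,
\[
\tfrac12\le|c_i|\le e^{-\omega^2\rho_i^2/4},\qquad\|U_i\|+\|V_i\|\le C|\omega|\rho_i^2,\qquad\|B_i\|_{\rm HS}\le C\rho_i .
\]
Take the tensor product over $i$, and let $P$ be the operator with kernel $1$. Put $\sigma=\sum_i(\|U_i\|^2+\|V_i\|^2)\le C\omega^2\eps^2b^2$. The product of the middle factors is block diagonal and within $C\eps$ of $P$ in operator norm. The outer factors have squared norms at most $1+2\|V_i\|^2$ and $1+2\|U_i\|^2$, so their products have norm at most $e^\sigma$. Replacing the middle product by $P$ gives the rank-one kernel $\prod_i(1+V_i(x_i))\prod_i(1+U_i(\xi_i))$, which is within $C\sqrt\sigma e^{C\sigma}$ of $P$. Since $\prod_i|c_i|\le e^{-\omega^2b^2/5}$, we obtain
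\[
\big|\E_Q[1_{A\times B}e^{\mathrm i\omega h}]-\mu_0(A)\nu(B)\,\E_Qe^{\m i\omega h}\big|\le C\eps e^{-\omega^2b^2/6}.
\]
Under $Q$, the variable $h/b$ is asymptotically standard normal by Lyapunov's theorem. Let $G$ be integrable with compactly supported Fourier transform. Fourier inversion and dominated convergence give, uniformly in $A$ and $B$,
\begin{equation}\label{llt}
b\,\E_Q[1_{A\times B}G(h)]=c_*\mu_0(A)\nu(B)\int G+o(1).
\end{equation}
The indicator of a bounded interval lies between two such functions with arbitrarily close integrals \cite{vaaler}, so \eqref{llt} holds for it too. Translating a majorant also gives $\sup_tb\,Q\{t\le h\le t+1\}\le C$. Hence \eqref{llt} holds for $G(t)=e^{-t}1_{t>u}$. This is the claim, because $n\,\mu_0\otimes\nu=be^{-h}Q$.
\end{proof}

In particular, $n\,\nu\{h(x,\cdot)>u\}\to c_*e^{-u}$ in $L^1(\mu_0)$, and likewise with $x$ and $a$ exchanged. From now on $x\sim\mu_0$ is independent of the atoms. On each half-line $(u,\infty)$, the heights $h(x,a_k)$ then converge in law to a Poisson process of intensity $c_*e^{-t}dt$. So the largest height is tight, and the gap to the second largest converges in law to a positive random variable.

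\section{Proof of Theorem~\ref{thm:fm}}\label{app:fm}

Let $\pi_s=e^{\ell_s(x,\cdot)}\nu$ be the posterior distribution and $\bar m_s=\frac d{ds}\bar z_s$ its mean. Write $\bar a=a-\bar m_s$ and $h(s)=\ell_s(x,a)-\log(n/b)$, with a subscript $k$ when $a=a_k$. The deviation $e_s=z_s-\bar z_s$ satisfies $e_0=0$ and
\begin{equation}\label{dev}
\dot e_s=\sum_kw_k\bar a_k,\qquad w_k\propto\exp\big(h_k(s)+s\ip{e_s}{\bar a_k}\big).
\end{equation}

\medskip\noindent\textbf{Step 1: A good event.}
With probability $1-o(1)$ the following hold for all $j,k$ and all $s\le2b$, with $\eta=C\sqrt\eps$:
\begin{equation}\label{good}
|\ip{a_j}{a_k}-\delta_{jk}|\le\eta,\quad|\bar m_s|+b|\dot{\bar m}_s|\le\eta,\quad|\ddot h_k+1|\le C\eta,\quad\|\Cov\pi_s\|\le C\lm .
\end{equation}
The first bound follows from Bernstein's inequality, which gives failure probability $2e^{-c\eta^2/\lm}=o(n^{-2})$ for each pair. The second follows from \eqref{zeta}, since $\sum_i\lambda_i(1+|x_i|)^C$ is bounded in $L^1$. For the third, use \eqref{zeta} in
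\[
\ddot h_k=\ip{2\bar m_s+s\dot{\bar m}_s}{a_k}-|a_k|^2-\sum_i\lambda_i\partial_\rho^2F_i .
\]
The last follows from Lemma~\ref{lem:tilt}, since $\P(\max_ib\sqrt{\lambda_i}|x_i|>1)\le C_pb^2\eps^{p-2}\to0$ for large $p$. We work on the event \eqref{good}, and write $\E'$ for expectations restricted to it. On any time interval of length at most $1$, $h_k$ then exceeds the larger of its endpoint values by less than $1$.

\medskip\noindent\textbf{Step 2: Moment bounds.}
Put $q(s)=(1+|s-b|)^{-3}$. For fixed $u$, large $n$ and all $s\le2b$, we claim that
\begin{equation}\label{mom}
n\,\P(h_1(s)>u)\le Ce^{-u}q(s),\qquad n\,\E[e^{2h_1(s)};h_1(s)\le u]\le Ce^uq(s),
\end{equation}
and that $Q_s\{h(s)>0\}\le Cq(s)$ for $s\le b$. The left sides of \eqref{mom} equal $b\,\E_{Q_s}[e^{-h};h>u]$ and $b\,\E_{Q_s}[e^h;h\le u]$. For $s\le b/2$, all claims follow from $\E_{Q_s}e^{\ell_s}=e^{(1+o(1))s^2}\le n^{1/2+o(1)}$.

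For $s\ge b/2$ we use the non-uniform Berry--Esseen inequality \cite{petrov}: a sum of independent centered variables $Y_i$ with total variance $1$ has distribution function within $C(1+|t|)^{-3}\sum\E|Y_i|^3$ of $\Phi(t)$. For the standardized $\ell_s$ under $Q_s$, the sum of third moments is $O(\eps/b)$. By the I-MMSE formula \cite{gsv},
\begin{equation}\label{immse}
I'(s)=s\,\E_{Q_s}|\bar a|^2=s(1+O(\eps^2)),\qquad s\le2b .
\end{equation}
So $|I(s)-\log n|\ge b|s-b|/3$. This gives the tail bound, and $Q_s\{t\le h\le t+1\}\le Cq(s)/b$ for $|t|\le b/2$. Summing over unit intervals proves \eqref{mom}, as the range $|h|>b/2$ contributes $O(be^{-b/2})$.

For an indicator $\chi=\chi(x,a)$ that vanishes unless $h(s)\le u$ and $|\bar a|\le2$, define
\[
S_j(s)=\frac1b\sum_k\chi_k\,e^{h_k(s)}\,\bar a_k^{\otimes j},\qquad j=0,1,2 .
\]
Given $x$, this is a sum of independent terms with total mean $\pi_s(\chi\bar a^{\otimes j})$. By \eqref{mom}, in Euclidean or Frobenius norm,
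\begin{equation}\label{var}
\E\,|S_j(s)-\pi_s(\chi\bar a^{\otimes j})|^2\le Ce^uq(s)/b^2 .
\end{equation}
If $|s\ip e{\bar a_k}|\le H$ whenever $\chi_k=1$, then differentiating along the segment from $0$ to $e$ gives
\begin{equation}\label{pert}
\Big|\frac1b\sum_k\chi_k\,e^{h_k(s)+s\ip e{\bar a_k}}\bar a_k\Big|\le|S_1|+e^H\|S_2\|\,s|e| .
\end{equation}

\medskip\noindent\textbf{Step 3: Before time $b-K$.}
Let $K$ be a large fixed integer. We show that
\begin{equation}\label{early}
\P\big(b|e_{b-K}|>CK^{-1/4}\big)\le CK^{-1/4}+o(1).
\end{equation}
Take $\chi=1\{h(s)\le0,\ |\bar a|\le2\}$. Apply \eqref{mom} with $u=-1$ on a grid of mesh $1$. Except with probability $CK^{-2}+o(1)$, we get $\chi_k=1$ for all $k$ and all $s\le b-K$.

Since $\pi_s(\bar a)=0$, we have $|\pi_s(\chi\bar a)|^2\le\|\Cov\pi_s\|\,\pi_s(1-\chi)$. Also $\E\pi_s(1-\chi)\le Cq(s)$, because $Q_s\{|\bar a|>2\}=O(b^{-10})$. Finally, $\|\pi_s(\chi\bar a^{\otimes2})\|\le\|\Cov\pi_s\|$. With \eqref{var}, these bounds give
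\[
\E'\int_0^{b-K}b\,(|S_1|+\|S_2\|)\,ds\le C\int_0^{b-K}\sqrt{q(s)}\,ds+C\eps^2\le CK^{-1/2}+o(1).
\]
Next we bound $S_0$ from below. The mean and variance of $\ell_s$ under $\pi_s$ are sums of independent $O_*(s^2\lambda_i)$ terms. So for each $s\le b$, except with probability $O(b^{-10})$, they are at most $I(s)+b$ and $Cb^2$, and $\pi_s\{|\bar a|>2\}\le1/8$. For $s\le b-K$, Chebyshev's inequality then gives $\pi_s(\chi)\ge3/4$. By \eqref{var}, the set of times $s\le b-K$ with $S_0(s)<1/2$ has expected length $O(b^{-2})$.

At those times we use $|\dot e_s|\le2$. At all other times, as long as $|e_s|\le1/b$, \eqref{dev} and \eqref{pert} give $|\dot e_s|\le C(|S_1|+b\|S_2\||e_s|)$. Markov's inequality and Gronwall's lemma now prove \eqref{early}.

\medskip\noindent\textbf{Step 4: Heavy and light atoms.}
Let $W=[b-K,b+K]$ and fix $u<0$. Call $k$ \emph{heavy} if $\max_Wh_k>u$, and \emph{light} otherwise. A heavy index has $h_k(s)>u-1$ at some $s\in W\cap(b+\mathbb Z)$. By \eqref{mom}, the number of heavy indices is tight. We claim that, uniformly over heavy $k$ and $s\in W$,
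\begin{equation}\label{parab}
h_k(s)=h_k(b)-\tfrac12(s-b)^2+o_\P(1).
\end{equation}
Under $Q_s$, the variable $R_s=\dot h(s)-(\ell_s-I(s))/s$ is centered. Up to a constant, it is the sum of the independent terms $(\rho\,\partial_\rho\ell_{s,i}-\ell_{s,i})/s=O_*(s\lambda_i)$. So it is $O(\eps)$ in every $L^p$. At a grid time $s$, the expected number of atoms with $h_k(s)>u-1$ for which $|R_s|>\sqrt\eps$ or $h_k(s)>\sqrt b$ is therefore at most $Ce^{-u}b^{-9}+be^{-\sqrt b}\to0$. For the other atoms with $h_k(s)>u-1$, \eqref{immse} gives $\dot h_k(s)=b-s+o(1)$. Together with $\ddot h_k=-1+o(1)$, this proves \eqref{parab}.

From now on take $\chi=1\{\max_Wh\le u,\ |a|\le3/2\}$, so that $S_j$ is a sum over the light atoms. We claim that
\begin{equation}\label{light}
\E'\sup_W\,b\,(|S_1|+\|S_2\|)\le C_Ke^{u/2}+o(1).
\end{equation}
We may restrict to those $x$ for which the second and fourth bounds in \eqref{good} hold. The conditional means of $bS_1$ and $bS_2$ then have norm $O(\eps)$. For the centered parts use $\sup_W|f|\le|f(b)|+\int_W|\dot f|$. As $\chi$ does not depend on $s$, the mean conditional variance of $b\dot S_j$ is at most $Cb\,\E_{Q_s}[e^h(1+\dot h^2);h\le u]$. If $-b\le h\le u$ and $|R_s|\le1$, then $|\dot h|\le C_K$, so this part is at most $C_Ke^u$ by \eqref{mom}. The rest is $o(1)$, because $\dot h$ is bounded in every $L^p(Q_s)$. This proves \eqref{light}.

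\medskip\noindent\textbf{Step 5: The leader keeps its lead.}
Let $*$ be the index maximizing $h_k(b)$. We choose constants in the following order. Each condition then holds, for large $n$, with probability as close to $1$ as we wish.
\begin{enumerate}
\item[(a)] By Lemma~\ref{lem:mix} and \eqref{mom}, choose $\delta\in(0,1)$ and $M$ such that
\[
h_*(b)\ge-M,\qquad h_k(b)\le h_*(b)-5\delta\ \ (k\ne*),\qquad\sum_ke^{2(h_k(b)-h_*(b))}\le M .
\]
\item[(b)] By \eqref{early}, choose $K$, as large as we like, such that $b|e_{b-K}|\le\delta/10$.
\item[(c)] By \eqref{light}, choose $u<-M-K^2-2$ such that $b(|S_1|+\|S_2\|)\le\varpi e^{-M-K^2}$ on $W$. Here $\varpi=\varpi(\delta,M)>0$ is fixed below.
\end{enumerate}
Then $*$ is heavy, and $h_*\ge-M-K^2$ on $W$ by \eqref{parab}. For $s\in W$ put
\[
y_k(s)=b\int_{b-K}^sw_k\quad(k\text{ heavy}),\qquad y_k=0\quad(k\text{ light}),\qquad
\varrho(s)=b\int_{b-K}^s\sum_{k\text{ light}}w_k\bar a_k .
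\]
Then $be_s=be_{b-K}+\varrho(s)+\sum_k\int_{b-K}^s\bar a_k\,dy_k$. Let $Y=1-\log(1-e^{-\delta})$, and consider the largest initial part of $W$ on which
\begin{equation}\label{boot}
|\varrho|\le\delta/10\qquad\text{and}\qquad y_k\le Y\quad(k\ne*).
\end{equation}
By \eqref{good}, $\ip{\bar a_j}{\bar a_k}=\delta_{jk}+O(\eta)$, even when the two vectors are taken at different times. As the number of heavy atoms is tight, \eqref{boot} implies
\begin{equation}\label{expo}
|s\ip{e_s}{\bar a_k}-y_k|\le\delta+\eta_1y_*\qquad\text{for all }k,
\end{equation}
where $\eta_1=C(\eta+K/b)\to0$. Put $\vartheta=1-2\eta_1$. For heavy $k\ne*$, \eqref{parab} and \eqref{expo} give
\begin{equation}\label{ratio}
\frac{dy_k}{dy_*}=\frac{w_k}{w_*}\le\exp\big(h_k(b)-h_*(b)+3\delta+y_k-\vartheta y_*\big).
\end{equation}
Separating variables and using $1/\vartheta\le e^\delta$, we obtain
\[
1-e^{-y_k}\le e^{h_k(b)-h_*(b)+4\delta}\,(1-e^{-\vartheta y_*}).
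\]
The first factor on the right is at most $e^{-\delta}$. Hence
\[
y_k\le Y-1,\qquad y_k\le\vartheta y_*,\qquad y_k\le C_\delta\,e^{h_k(b)-h_*(b)} .
\]
By (a) and near-orthogonality, $|\sum_{k\ne*}\int\bar a_k\,dy_k|^2\le C_\delta^2M+o(1)$. So $b|e_s|\le C_{\delta,M}(1+y_*)$, with a constant that does not depend on $K$ or $u$. Now \eqref{pert}, \eqref{expo} and (c) give
\[
\Big|\frac{d\varrho}{dy_*}\Big|\le C_{\delta,M}\,\varpi\,(1+y_*)\,e^{-\vartheta y_*}.
\]
Thus $|\varrho|\le\delta/20$ if $\varpi$ is small enough. Both bounds in \eqref{boot} are strictly improved, so they hold on all of $W$.

By \eqref{ratio} and $y_k\le\vartheta y_*$, every heavy $k\ne*$ has $w_k<w_*$ on $W$. For light $k$, \eqref{expo} gives $w_k/w_*\le e^{u+M+K^2+2\delta}<1$. So $*$ has the largest weight at time $b+K$.

\medskip\noindent\textbf{Step 6: Capture.}
Let $s=b+K$. Jointly with the atoms, $z_s$ has the law of $z=X_0+sa_J$ with $J$ uniform. The weights at $z$ are proportional to $L_k=\varphi(z-sa_k)/p_s(z)$. For $k\ne J$ the atom $a_k$ is independent of $z$, so $\E L_k=1$. Hence $\sum_{k\ne J}L_k\le ne^b$ with probability $1-o(1)$. The variable $\log L_J$ has the law of $\ell_s$ under $Q_s$, with mean at least $\log n+Kb/2$ and variance at most $2b^2$. So, with probability $1-CK^{-2}-o(1)$, some weight is at least $3/4$ at time $s$. By Step 5 it is $w_*$, and Lemma~\ref{lem:capture} gives $\gamma(x)=a_*$.

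We have shown that $\P(\gamma(x)\ne a_*)\to0$. By \eqref{ell}, $a_*$ is the atom nearest to $\bar z_b/b=\bar\gamma_{t_*}(x)/t_*$.\hfill$\Box$

\section{Proof of Theorem~\ref{thm:ot}}\label{app:ot}

Let $h_k(x)=\ell'(x,a_k)-\log(n/b)$, and let $C_k$ be the set on which $h_k$ is strictly the largest height.

\medskip\noindent\textbf{Step 1: Balance.}
We show that $\mathcal B=\sum_k|\mu_0(C_k)-1/n|\to0$ in $L^1$. Fix $u$ and put $N=n\,\mu_0(C_1\cap\{h_1>u\})$. By Lemma~\ref{lem:mix} and monotonicity in $t$, there is a deterministic set of $x$ of measure $1-o(1)$ on which $\P(\max_{k\ge2}h_k<t\mid x)\to\exp(-c_*e^{-t})$, uniformly in $x$ and $t$. By the same lemma, the other $x$ contribute $o(1)$ to $\E N$. Applying the lemma with $x$ and $a$ exchanged, we get in $L^1$
\[
\E[N\mid a_1]\to\int_u^\infty c_*e^{-t}\exp(-c_*e^{-t})\,dt=1-\exp(-c_*e^{-u}).
\]
Removing $a_2$ changes $N$ by at most $n\,\mu_0\{h_1>u,h_2>u\}$. Moreover $1_{h_k>u}\le\frac bne^{-u}e^{\ell'(x,a_k)}$. The Efron--Stein inequality \cite{blm} therefore gives
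\[
\E\Var(N\mid a_1)\le Cn^3\Big(\frac{be^{-u}}n\Big)^4\,\E\Big(\int e^{\ell'(x,a_1)+\ell'(x,a_2)}d\mu_0\Big)^2 .
\]
In the notation of the proof of Lemma~\ref{lem:mix} with $\omega=0$, the last expectation is $\prod_i(1+\|B_i^*B_i\|_{\rm HS}^2)\le e^{C\eps^2b^2}=n^{o(1)}$. So the variance tends to $0$. Letting $u\to-\infty$ gives $\E(1-n\mu_0(C_1))_+\to0$. Since $\sum_k\mu_0(C_k)\le1$, it follows that $\E\mathcal B\to0$.

\medskip\noindent\textbf{Step 2: Expansion.}
Put $G_k=ne^uc_*^{-1}1_{h_k>u}-1\in L^2(\mu_0)$. By Lemma~\ref{lem:mix}, $\sup_A\E|\ip{1_A}{G_1}|\to0$ and $\E\|G_1\|^2\le Cne^u$. With independent signs $\epsilon_k$, the symmetrization and contraction inequalities \cite{blm} give
\[
\E\sup_A\frac1n\sum_k|\ip{1_A}{G_k}|\le\sup_A\E|\ip{1_A}{G_1}|+\frac4n\,\E\Big\|\sum_k\epsilon_kG_k\Big\|\le Ce^{u/2}+o(1).
\]
For a set $S$ of indices, let $A_S=\{x:h_k(x)\le u\text{ for all }k\in S\}$. Then $|\ip{1_{A_S}}{G_k}|=\mu_0(A_S)$ for $k\in S$. Hence, for fixed $\sigma\in(0,1)$,
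\begin{equation}\label{expand}
\E\max_{|S|\ge\sigma n}\mu_0(A_S)\le Ce^{u/2}/\sigma+o(1).
\end{equation}

\medskip\noindent\textbf{Step 3: Comparison with the optimal weights.}
The height is $\theta\ip x{a_k}$ plus a function of $x$ plus a function of $a_k$. So there are weights $\beta_k$ such that $T$ selects the index $j(x)$ maximizing $h_k(x)-\beta_k$. Let $k(x)$ maximize $h_k(x)$. Then
\[
\beta_{k(x)}-\beta_{j(x)}\ge h_{k(x)}(x)-h_{j(x)}(x)\ge0 .
\]
For every $t$ it follows that
\begin{equation}\label{level}
\mu_0\{\beta_{j(x)}\le t<\beta_{k(x)}\}=\sum_{k:\,\beta_k\le t}\Big(\frac1n-\mu_0(C_k)\Big)\le\mathcal B .
\end{equation}
Shift the weights so that the $\lceil\sigma n\rceil$-th smallest is $0$, and let $S=\{k:\beta_k\le0\}$. Then $\beta_{j(x)}\ge0$ outside a set of measure $\sigma$. Let $u<0$. If $x\notin A_S$ and $\max_kh_k(x)\le|u|$, then $\beta_{j(x)}\le2|u|$. Suppose in addition that $j(x)\ne k(x)$ and that the gap between the two largest heights exceeds $\delta>0$. Then $x$ belongs to the set in \eqref{level} for some $t\in\delta\mathbb Z\cap[0,2|u|+\delta]$. Therefore
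\[
\P(j(x)\ne k(x))\le\sigma+\E\mu_0(A_S)+\P(\max_kh_k>|u|)+\P(\text{gap}\le\delta)+(2|u|/\delta+2)\,\E\mathcal B .
\]
Let $n\to\infty$, then $u\to-\infty$, and then $\sigma,\delta\to0$. By Step 1, \eqref{expand} and Lemma~\ref{lem:mix}, the right side tends to $0$.\hfill$\Box$

\section{Proofs for the Overlap}\label{app:overlap}

Write $\ell=\ell_b$, $\rho_i=b\sqrt{\lambda_i}$ and $D=\ell'-\ell=\sum_iD_i$, and let $h,h'$ be the two heights. For $\alpha\in[0,1]$ and given $x$, put
\[
\psi(\alpha)=\log\int e^{\ell+\alpha D}\,d\nu=\sum_i\psi_i(\alpha),\qquad
\pi^\alpha=e^{\ell+\alpha D-\psi(\alpha)}\nu,\qquad H(\alpha)=\pi^\alpha(\ell).
\]
The measure $\pi^\alpha$ is a product of laws covered by Lemma~\ref{lem:tilt}. We have $\psi_i(0)=\psi_i(1)=0$ and $\psi_i''=\Var_{\pi^\alpha}D_i$. Consequently
\begin{equation}\label{kl}
\tau_n^2=2\,\E\psi'(1)=2\int_0^1\alpha\,\E\psi''(\alpha)\,d\alpha .
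\end{equation}

\subsection{Proof of Theorem~\ref{thm:overlap}}

\noindent\textbf{Step 1: The function $\psi$ is almost quadratic.}
We show that
\begin{equation}\label{quad}
\E\sup_\alpha\big(|\psi''(\alpha)-\tau_n^2|+|H''(\alpha)|\big)=o(1+\tau_n^2).
\end{equation}
Let $V=\sum_i\nu(D_i^2)$, a sum of independent functions of the $x_i$. Since $D_i=O_*(\rho_i)$, we have $|\psi_i|,|\psi_i'|\le\sup_\alpha\psi_i''=O_*(\rho_i^2)$. So the log-density of the $i$-th factor of $\pi^\alpha$ is $O_*(\rho_i)$.

Let $W_i=C\rho_i(1+|x_i|+|\xi_i|)^C$ dominate all these $O_*(\rho_i)$ quantities, as well as $|\ell_i|$ and $\pi^\alpha(|\ell_i|)$. Where $W_i\le\rho_i/\sqrt\eps$, we have $W_i\le\sqrt\eps$, and the density of the $i$-th factor is $1+O(\sqrt\eps)$. By Markov's inequality and Lemma~\ref{lem:tilt}, the complementary region contributes $\eps^pO_*(\rho_i^2)$ to the moments below, for any fixed $p$. The sum of these contributions has expectation $O(\eps^pb^2)=o(1)$. Hence, with errors $o(1)$ in $L^1$,
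\[
\sum_i\sup_\alpha\Big(|\pi^\alpha(D_i^2)-\nu(D_i^2)|+\pi^\alpha(W_iD_i^2)\Big)+\sum_i\sup_\alpha\pi^\alpha(W_i)\sup_\alpha\pi^\alpha(D_i^2)\le C\sqrt\eps\,V+o(1).
\]
Now $\psi_i''=\pi^\alpha(D_i^2)-(\psi_i')^2$, and $H''$ is the sum of the joint cumulants of $(\ell_i,D_i,D_i)$ under $\pi^\alpha$. So the same bound holds for $\sup_\alpha(|\psi''-V|+|H''|)$. The same splitting gives $\Var V\le\sum_i\E\nu(D_i^4)\le\eps\,\E V+o(1)$. Together with \eqref{kl}, this proves \eqref{quad}. In particular,
\[
\psi(\alpha)=-\tfrac12\alpha(1-\alpha)\tau_n^2+o_\P(1+\tau_n^2).
\]

\medskip\noindent\textbf{Step 2: The joint law of the heights.}
Under $\pi^\alpha$, the variable $\ell$ is a sum of independent terms with total variance $b^2(1+o_\P(1))$ and total third moment $O_\P(\eps b^2)$. The Berry--Esseen error is $O_\P(\eps/b)$. So for each bounded interval $J$ and each $\alpha$,
\begin{equation}\label{joint}
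n\int1_{h\in J}\,e^{h+\alpha D}\,d\nu=e^{\psi(\alpha)}\,b\,\pi^\alpha\{h\in J\}
=e^{\psi(\alpha)}\Big(c_*|J|\,e^{-(H(\alpha)-\log n)^2/(2b^2)}+o_\P(1)\Big).
\end{equation}
Let $P_n$ be the probability that one atom maximizes both heights. Passing to a subsequence, we may assume $\tau_n\to\tau\in[0,\infty]$. We claim that $P_n\to\Psi(\tau)$.

If $\tau=\infty$, then \eqref{joint} with $\alpha=1/2$ shows that $n\,\nu\{h\in J,\,h'\in J\}\to0$ in probability. Both maximal heights are tight, so $P_n\to0$.

Let $\tau<\infty$. Both couplings have mutual information $\log n$, and the conditional means of their log-densities given $x$ have standard deviation $O(\eps b)$. So $H(0)$ and $H(1)=\pi^1(\ell')-\psi'(1)$ equal $\log n+o_\P(b)$. By \eqref{quad}, so does $H(\alpha)$. Thus \eqref{joint} converges to $c_*|J|e^{-\alpha(1-\alpha)\tau^2/2}$.

We apply the continuity theorem for Laplace transforms around $\alpha=1/2$. It shows that the intensity of the points $(h,D)(x,a_k)$ given $x$ converges vaguely, in probability, to
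\[
c_*e^{-h}dh\otimes\mathcal N(-\tau^2/2,\tau^2).
\]
This limit gives mass $c_*e^{-u}$ to each of $\{h>u\}$ and $\{h+D>u\}$. By Lemma~\ref{lem:mix}, no mass escapes from these sets. The point process therefore converges to the Poisson process with this intensity on their union, for every $u$. In the limit both maxima are unique. By the Mecke formula, with $m(Z)=\E[\max(1,e^{\tau(Z'-Z)})\mid Z]$,
\[
P_n\to\E\int_\R c_*e^{-h}\exp\big(-c_*e^{-h}m(Z)\big)\,dh=\E\frac1{m(Z)}=\Psi(\tau).
\]

\medskip\noindent\textbf{Step 3: Concentration.}
Let $\Ov^u$ be the $\mu_0$-measure of the set on which one atom strictly maximizes both heights and both maxima exceed $u$. By Theorems~\ref{thm:fm} and~\ref{thm:ot}, $\E\Ov_n-P_n\to0$, and $\limsup_n\E|\Ov_n-\Ov^u|\to0$ as $u\to-\infty$. By Markov's inequality, a height of a given atom exceeds $u$ on a set of measure at most $be^{-u}/n$. Replacing one atom thus changes $\Ov^u$ by at most $4be^{-u}/n$, and the Efron--Stein inequality gives $\Var\Ov^u\to0$. Hence $\Ov_n-\Psi(\tau_n)\to0$ in probability.

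\medskip\noindent\textbf{Step 4: The value of $\tau_n$.}
Put $\Delta_i=\theta\sqrt{\lambda_i}-\rho_i-\frac12\rho_i^3$ and $\omega=(\sum_i\rho_i^8)^{1/2}=b^4\sqrt{\tr\Sigma^4}$. By \eqref{zeta} and \eqref{g}, up to a function of $x_i$ alone,
\[
D_i=\Delta_ix_i\xi_i+O_*(\rho_i^4+\rho_i|\Delta_i|).
\]
Lemma~\ref{lem:tilt}, Minkowski's inequality and \eqref{kl} give $\tau_n=(1+O(\eps))|\Delta|+O(\omega)$. In particular $\tau_n=o(b)$, since $\theta\sim b$. With $\theta_0=b+\frac12b^3\tr\Sigma^2$, a direct computation gives
\[
\sum_i\rho_i\Delta_i=b(\theta-\theta_0),\qquad
|\Delta|^2=(\theta-\theta_0)^2+\tfrac14b^6\big(\tr\Sigma^3-(\tr\Sigma^2)^2\big).
\]
Since $H'=\sum_i\Cov_{\pi^\alpha}(\ell_i,D_i)$, the Cauchy--Schwarz inequality yields
\[
\E H'(\alpha)=b(\theta-\theta_0)+O\big(b(\eps|\Delta|+\omega)\big).
\]
The two mutual informations are equal, so $\E H(1)-\E H(0)=-\tau_n^2/2$. Therefore
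\[
|\theta-\theta_0|\le\tau_n^2/b+C(\eps|\Delta|+\omega)=o(|\Delta|)+O(\omega).
\]
Inserting this into the formula for $|\Delta|$ and using $b^2\sim2\log n$ proves \eqref{tau}.\hfill$\Box$

\subsection{Proof of Corollary~\ref{cor:cost}}

At $s=0$ we have $\ell_s=0$ and $\partial_s\ell_s=\ip xa$. So \eqref{good} gives $\ell_b(x,a_k)=b\ip x{a_k}-\frac12b^2+o(b^2)$ for all $k$. The largest height is tight, so Theorem~\ref{thm:fm} implies $\ip x{\gamma(x)}=(1+o_\P(1))b$. Since $|a_k|\le1+o(1)$, the function $\max_k|\ip x{a_k}|$ has norm $O(b)$ in $L^2(\mu_0)$, and $\int\max_k\ip x{a_k}\,d\mu_0\le(1+o(1))\sqrt{2\log n}$. Hence, in probability,
\[
(1-o(1))\,b\le\int\ip x{\gamma(x)}\,d\mu_0\le\int\ip x{T(x)}\,d\mu_0\le(1+o(1))\,b .
\]
This proves the corollary.\hfill$\Box$

\end{document}
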